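# CONDITIONAL $U$-FUNCTIONALS OF LARGE DEGREE: MINIMAX RISK AND CONSISTENCY FOR BOUNDED KERNELS

Claude

*Autonomous unpublished manuscript*

We estimate, from $n$ training observations, the conditional expectation given the inputs of an arbitrary bounded statistic of $k$ new observations. If the conditional law of one output lies in a known Hellinger bracket of size $\varepsilon$, we show that the worst-case minimax mean squared error has the exact order $\min\{1,\,k\varepsilon^2,\,\min_{r\ge1}(k^{1+1/r}/n+r\varepsilon^2)\}$. Estimators that integrate the kernel against weights not depending on it, such as conditional $U$-statistics, cannot improve on the order $\min\{1,k\varepsilon^2\}$. For continuous conditional densities on compact sets, all bounded kernels of degree $k_n$ can be estimated consistently if and only if $\limsup \log k_n/\log n<1$. For binary outputs and uniform inputs we find the moduli of continuity that permit every $k_n=o(n)$. An application to discrimination is included. The estimators come from a minimax argument and are not explicit.

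*AMS subject classifications.* Primary 62G05, 62C20; secondary 62G08, 62H30.

*Key words and phrases.* Conditional $U$-statistics, growing degree, minimax risk, Hellinger bracket, matrix Chernoff bound, nonparametric discrimination.

**1. Introduction and main results.** This paper takes up the estimation problem of Stute (1991, 1994) when the degree of the kernel grows with the sample size. Let $(X_i,Y_i)$, $1\le i\le n$, be a training sample from a law $P$ on $\mathbb R^d\times\mathbb R^s$. Let $(X_j^0,Y_j^0)$, $1\le j\le k$, be a second, independent sample from $P$. We observe $\mathbf X=(X_1^0,\dots,X_k^0)$ but not $\mathbf Y=(Y_1^0,\dots,Y_k^0)$.

A *kernel of degree $k$* is a known Borel function $h(\mathbf x,\mathbf y)$ with values in the unit ball of some Euclidean space $(\mathbb R^q,|\cdot|)$. No symmetry or smoothness is required, and no constant below depends on $q$. The target is

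$$m(\mathbf x)=\mathbb E[h(\mathbf X,\mathbf Y)\mid \mathbf X=\mathbf x].$$

An estimator $m_n(\mathbf x)$ is a Borel function of $\mathbf x$ and the training sample. Its risk is

$$R(m_n,P)=\mathbb E|m_n(\mathbf X)-m(\mathbf X)|^2 .$$

For a fixed kernel, Stute (1994) extended the theorem of Stone (1977) and showed that window and nearest neighbor conditional $U$-statistics are consistent for every $P$. His kernels are functions of $\mathbf y$, but for fixed $k$ this is no restriction, since $X$ may be appended to $Y$. Later refinements, such as Dony and Mason (2008) and Derumigny (2019), also treat the degree as fixed.

Without conditioning, the degree need not be fixed. By Hoeffding (1948), a $U$-statistic estimates $\mathbb Eh$ with mean squared error at most $k/n$, for every kernel. This inequality underlies $U$-statistics of infinite order [Frees (1989)] and the general validity of subsampling [Politis and Romano (1994)]. We ask what takes its place when the inputs of the new sample are given.

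Suppose that the conditional law of a single output is known up to Hellinger distance $\varepsilon$. Substituting the approximation for the true law gives risk of order $k\varepsilon^2$. Bounds of this kind are used, for example, in the analysis of conditional randomization tests [Berrett, Wang, Barber and Samworth (2020)]. They become empty at $k\approx\varepsilon^{-2}$, beyond which the true and the substituted law of $\mathbf Y$ can be almost singular. Our main result shows that $m$ can be estimated far past this point.

Fix a $\sigma$-finite Borel measure $\lambda$ on $\mathbb R^s$. A *bracket of size $\varepsilon$* is a pair of real Borel functions $0\le l\le u$ on $\mathbb R^d\times\mathbb R^s$ such that, for every $x$,

$$\int l(x,\cdot)\,d\lambda\le1\le\int u(x,\cdot)\,d\lambda,\qquad \int\Big(\sqrt{u(x,\cdot)}-\sqrt{l(x,\cdot)}\Big)^2d\lambda\le\varepsilon^2 .$$

Let $\mathcal P(l,u)$ consist of all $P$ under which $Y$ has a conditional $\lambda$-density $p$ with $l\le p\le u$. The law of $X$ is arbitrary and unknown, and within the bracket $p$ may depend on $x$ in any measurable way. For example, consider regression with standard normal errors. A band of width $\varepsilon\le1$ around a given function yields a bracket of size $O(\varepsilon)$. Put

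$$\psi(n,k,\varepsilon)=\min\Big\{1,\ k\varepsilon^2,\ \min_{r\in\mathbb N}\Big(\frac{k^{1+1/r}}{n}+r\varepsilon^2\Big)\Big\}.$$

THEOREM 1.1. *There is an absolute constant $C$ with the following property. For all $n,k\ge1$, every bracket of size $\varepsilon>0$ and every kernel $h$ of degree $k$, there is an estimator $m_n$, depending on $h$ and on the bracket, such that $|m_n|\le1$ and*

$$\sup_{P\in\mathcal P(l,u)}R(m_n,P)\le C\,\psi(n,k,\varepsilon).$$

The choice $r=\lceil\log 2k\rceil$ bounds the risk by a constant times

$$\frac kn+\varepsilon^2\log 2k .$$

Thus Hoeffding's term reappears, and the error for a single output is multiplied by $\log 2k$ instead of $k$. If $k\le n^{1-\delta}$ with $\delta>0$ fixed, a fixed $r$ gives risk $O(\varepsilon^2)+o(1)$, and even the logarithm disappears.

Our lower bounds use the *binary model*: $X$ is uniform on $[0,1]^d$, $Y\in\{-1,1\}$ and $f(x)=\mathbb E[Y\mid X=x]$. For $0<\varepsilon\le1$, let $\mathcal B(\varepsilon)$ be the class of such laws with $|f|\le\varepsilon/2$. It lies in the bracket $l=(2-\varepsilon)/4$, $u=(2+\varepsilon)/4$, which has size $\varepsilon$ for counting measure.

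Call an estimation method *linear* if it has the form

$$m_n(\mathbf x)=\int h(\mathbf x',\mathbf y)\,W_n(\mathbf x;d\mathbf x',d\mathbf y).\tag{1.1}$$

Here $W_n(\mathbf x;\cdot)$ is a finite signed measure that depends measurably on $\mathbf x$ and the training sample, but not on $h$. Conditional $U$-statistics, plug-in estimators and bootstrap expectations are linear whenever their tuning does not involve $h$.

THEOREM 1.2. *Let $n,k\ge1$ and $0<\varepsilon\le1$.*

(i) *There is a real kernel of degree $k$ for which every estimator satisfies*

$$\sup_{P\in\mathcal B(\varepsilon)}R(m_n,P)\ge c\,\psi(n,k,\varepsilon),$$

*where $c>0$ depends only on $d$.*

(ii) *Every linear method satisfies*

$$\sup_h\ \sup_{P\in\mathcal B(\varepsilon)}R(m_n,P)\ge\tfrac1{64}\min\{1,k\varepsilon^2\}.$$

So $\psi$ is the exact worst-case order, and the gain over $k\varepsilon^2$ cannot be obtained from weights chosen independently of the kernel.

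Next we drop the assumption that a bracket is known. Fix a compact set $\mathcal Y\subset\mathbb R^s$ and a finite measure $\lambda$ on it. Let $\mathcal C$ be the class of laws on $[0,1]^d\times\mathcal Y$ that have a jointly continuous conditional $\lambda$-density. The law of $X$ is again arbitrary. For finite $\mathcal Y$ the assumption is just continuity of the class probabilities.

THEOREM 1.3. *Let $(k_n)$ be a sequence of degrees.*

(i) *Assume that*

$$\limsup_{n\to\infty}\frac{\log k_n}{\log n}<1.\tag{1.2}$$

*Then for every sequence of kernels $h_n$ of degree $k_n$ there are estimators with $R(m_n,P)\to0$ for all $P\in\mathcal C$.*

(ii) *If* (1.2) *fails, there are kernels $h_n$ of degree $k_n$ such that every sequence of estimators has $\limsup R(m_n,P)\ge1/64$ for some $P$ in the binary model with continuous $f$.*

(iii) *If $(k_n)$ is unbounded, the conclusion of* (ii) *holds with a measurable $f$.*

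Hence consistency for all distributions and all kernels does not extend to any unbounded sequence of degrees. Continuity, with no rate, already permits $k_n=n^{0.99}$. A very weak rate gives the whole of Hoeffding's range $k_n=o(n)$.

To state this, let $\omega:[0,1]\to[0,1]$ be concave, nondecreasing and not identically zero, with $\omega(0)=0$. Let $\mathcal F(\omega)$ be the binary model with $|f|\le1/2$ and $|f(x)-f(x')|\le\omega(\|x-x'\|)$, where $\|\cdot\|$ is the maximum norm. Set

$$R^*(n,k,\omega)=\sup_h\ \inf_{m_n}\ \sup_{P\in\mathcal F(\omega)}R(m_n,P),$$

where $h$ ranges over the kernels of degree $k$.

THEOREM 1.4. (i) *The condition $k_n=o(n)$ is necessary for $R^*(n,k_n,\omega)\to0$. It is sufficient for all sequences $(k_n)$ if and only if*

$$\omega(t)=O\big(|\log t|^{-1/2}\big)\quad\text{as }t\to0.\tag{1.3}$$

(ii) *Let $\omega(t)=t^\beta$ with $0<\beta\le1$. For $n\ge2$ and $k\le n$,*

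$$c\Big[\frac kn+n^{-2\beta/(2\beta+d)}\Big]\le R^*(n,k,\omega)\le C\Big[\frac kn+\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+d)}\log 2k\Big],$$

*with positive constants depending only on $d$ and $\beta$.*

In (ii), up to logarithmic factors, the cost of the degree and the cost of smoothing are added rather than multiplied.

Two restrictions should be kept in mind. The estimator of Theorem 1.1 comes from a convex minimax problem, and we make no claim about its computational cost. Also, the lower bounds use kernels that depend on the inputs, so particular kernels may be easier to estimate.

Prediction for batches has been studied with other aims. Lee, Tchetgen Tchetgen and Dobriban (2024) construct prediction sets with marginal coverage for functions of a batch. Bondaschi and Gastpar (2026) study batch prediction under logarithmic loss. The finite-population problem to which we reduce Theorem 1.1 is related to the framework of Chen, Valiant and Valiant (2020), who treat means and regression coefficients of a random target set.

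Our proof uses the principle that posterior variance can be spent only once, so that a typical additional observation reduces it very little. This is the idea of the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). It does not apply directly, because our target is selected after the new inputs are seen. We deal with the selection by a matrix sampling inequality in the tradition of Rudelson (1999) and Tropp (2012), which controls all functions of the parameter at once.

**2. Proofs.** The main work for Theorem 1.1 is a bound on Bayes risks in a finite population. Put $N=n+k$. Let $\theta$ be a random element of a finite set $\Theta$. Given $\theta$, let $Y_1,\dots,Y_N$ be independent with $\lambda$-densities $p_{\theta,i}$, where

$$0\le l_i\le p_{\theta,i}\le u_i,\qquad\int(\sqrt{u_i}-\sqrt{l_i})^2\,d\lambda\le\varepsilon^2.\tag{2.1}$$

The variance of a vector means the sum of the variances of its coordinates.

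For a law $\nu$ on $\Theta$ and a function $G:\Theta\to\mathbb R^q$, write $\bar p_i=\int p_{\theta,i}\,\nu(d\theta)$ and

$$\Gamma_i(G,\nu)=\int_{\{\bar p_i>0\}}\frac{|\operatorname{Cov}_\nu(G(\theta),p_{\theta,i}(y))|^2}{\bar p_i(y)}\,\lambda(dy).\tag{2.2}$$

By Bayes' formula this equals $\operatorname{Var}\mathbb E[G(\theta)\mid Y_i]$ when $\theta\sim\nu$. It is therefore the expected decrease in the variance of $G$ caused by observing $Y_i$.

LEMMA 2.1. *There is a positive semidefinite operator $A_i=A_i(\nu)$ on $L^2(\nu)$ which annihilates constants and satisfies $\operatorname{tr}A_i\le\varepsilon^2$ and*

$$\Gamma_i(G,\nu)=\sum_{a=1}^q\langle G_a,A_iG_a\rangle\quad\text{for all }G.$$

PROOF. Let $v_y(\theta)=p_{\theta,i}(y)-\bar p_i(y)$ and $A_i=\int_{\{\bar p_i>0\}} (v_y\otimes v_y)\,\bar p_i(y)^{-1}\lambda(dy)$. A variable with values in $[l,u]$ and mean $p>0$ has variance at most $(u-p)(p-l)$. Moreover,

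$$\frac{(u-p)(p-l)}p=u+l-p-\frac{ul}p\le(\sqrt u-\sqrt l)^2 .$$

Integration over $y$ gives the trace bound. The other assertions follow from the definition. □

The next lemma is a matrix Chernoff bound that does not involve the dimension. We use the following consequence of Lieb's concavity theorem [Tropp (2012), Corollary 3.3]. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Z$,

$$\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).\tag{2.3}$$

The use of $e^t-1-t$ to remove the dimension follows Hsu, Kakade and Zhang (2012). The comparison of sampling with and without replacement goes back to Hoeffding (1963).

LEMMA 2.2. *Let $A_i$, $i\in I$, be finitely many positive semidefinite matrices of trace at most $\varepsilon^2$, with average $\bar A$. Let $B$ be a uniformly distributed subset of $I$ of a fixed size $k'\le k$. For $r\in\mathbb N$ put*

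$$\gamma=e\,k^{1+1/r},\qquad \xi=\Big[\lambda_{\max}\Big(\sum_{i\in B}A_i-\gamma\bar A\Big)\Big]_+ .$$

*Then $\mathbb E(\xi-3r\varepsilon^2)_+\le\varepsilon^2/k$.*

PROOF. By scaling, let $\varepsilon=1$. Draw $i_1,i_2,\dots$ independently and uniformly from $I$, and realize $B$ as the set of the first $k'$ distinct values. Given $B$, each of $i_1,\dots,i_{k'}$ is uniform on $B$. Hence $Z=\sum_{j\le k}A_{i_j}$ satisfies $\mathbb E[Z\mid B]\succeq\sum_{i\in B}A_i$. Since $\lambda_{\max}$ is convex and monotone, Jensen's inequality allows us to replace $\sum_{i\in B}A_i$ by $Z$ in the definition of $\xi$.

Put $\tau=1+r^{-1}\log k$, so that $\gamma=ke^\tau$. Let

$$H=\tau Z-k(e^\tau-1)\bar A,$$

and note that $H\succeq\tau(Z-\gamma\bar A)$. The eigenvalues of each $A_i$ lie in $[0,1]$, so

$$\mathbb Ee^{\tau A_{i_j}}\preceq \mathrm{Id}+(e^\tau-1)\bar A\preceq\exp\big((e^\tau-1)\bar A\big).$$

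Both the logarithm and the trace exponential are monotone. Applying (2.3) $k$ times therefore gives $\mathbb E\operatorname{tr}e^H\le\operatorname{tr}\mathrm{Id}$. With $\phi(t)=e^t-1-t\ge0$, we obtain

$$\mathbb E\phi(\lambda_{\max}(H))\le\mathbb E\operatorname{tr}\phi(H)\le-\mathbb E\operatorname{tr}H=k\phi(\tau)\operatorname{tr}\bar A\le ke^\tau .$$

Since $e^{t_+}\le2\phi(t)+2$ for all real $t$, it follows that $\mathbb Ee^{\tau\xi}\le3ke^\tau$. Finally, $3r\tau\ge\tau+2+2\log k$, whence

$$\mathbb E(\xi-3r)_+\le\mathbb Ee^{\tau(\xi-3r)}\le3e^{-2}/k\le1/k.\qquad\square$$

For each $k$-tuple $\pi$ of distinct elements of $\{1,\dots,N\}$, let $h_\pi$ be a Borel function of $k$ outputs with $|h_\pi|\le1$. The functions belonging to different tuples need not be related. Set $Y_\pi=(Y_{\pi_1},\dots,Y_{\pi_k})$ and

$$G_\pi(\theta)=\mathbb E[h_\pi(Y_\pi)\mid\theta].$$

LEMMA 2.3. *Assume* (2.1), *and let $\pi$ be uniformly distributed and independent of $(\theta,Y_1,\dots,Y_N)$. There is an absolute constant $C_0$ such that, for every law of $\theta$,*

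$$\mathbb E\operatorname{Var}\big(G_\pi(\theta)\mid\pi,\ (Y_i)_{i\notin\pi}\big)\le C_0\,\psi(n,k,\varepsilon).$$

PROOF. Squared Hellinger distance is subadditive over products, and $L^1$-distance is at most twice the Hellinger distance. Thus $|G_\pi(\theta)-G_\pi(\theta')|^2\le4k\varepsilon^2$, and

$$\operatorname{Var}_\nu G_\pi\le\min\{1,2k\varepsilon^2\}\quad\text{for all }\nu\text{ and }\pi.\tag{2.4}$$

It remains to fix $r$, put $\gamma=ek^{1+1/r}$, and prove a bound of order $\gamma/n+r\varepsilon^2$. By (2.4) we may assume $\varepsilon\le1/2$ and $n\ge4\gamma$.

Let $S$ be the set of entries of $\pi$. List its complement in a uniformly random order, and let $T_j$ be the set of the first $j$ members. Write $G=G_\pi(\theta)$ and

$$\mathcal A_j=\sigma(\pi,T_j,Y_{T_j}),\qquad V(j)=\mathbb E\operatorname{Var}(G\mid\mathcal A_j).$$

The sequence $V(j)$ is nonincreasing, and we have to bound $V(n)$.

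*Step 1. The hidden outputs are informative about $G$.* Since $\mathbb E[h_\pi(Y_\pi)\mid\theta,\mathcal A_j]=G$,

$$\begin{aligned}V(j)&=\mathbb E\big\langle G-\mathbb E[G\mid\mathcal A_j],\,h_\pi(Y_\pi)\big\rangle\\&=\mathbb E\big\langle\mathbb E[G\mid\mathcal A_j,Y_S]-\mathbb E[G\mid\mathcal A_j],\,h_\pi(Y_\pi)\big\rangle .\end{aligned}$$

The Cauchy–Schwarz inequality gives

$$V(j)^2\le V(j)-\mathbb E\operatorname{Var}(G\mid\mathcal A_j,Y_S).\tag{2.5}$$

*Step 2. Revealing the hidden outputs gradually.* We first split off a part of each output that is pure noise. By (2.1), $\int l_i\,d\lambda\ge(1-\varepsilon)^2\ge1/4$. Hence

$$p_i^-=\frac{l_i}{\int l_i\,d\lambda},\qquad p^+_{\theta,i}=\frac{8p_{\theta,i}-p_i^-}7$$

are densities, and $p^+_{\theta,i}\ge\frac47p_{\theta,i}$. Define $\Gamma_i^+$ by (2.2) with $p^+$ in place of $p$. Since $p_i^-$ does not depend on $\theta$,

$$\Gamma_i^+\le\big(\tfrac87\big)^2\,\tfrac74\,\Gamma_i\le3\Gamma_i.\tag{2.6}$$

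Realize the outputs as follows. Given $\theta$, take independent variables $Y_i^+\sim p^+_{\theta,i}$, $Y_i^-\sim p_i^-$ and $U_i$ uniform on $[0,1]$. Set $Y_i=Y_i^+$ if $U_i\le7/8$, and $Y_i=Y_i^-$ otherwise. For $0\le t\le7/8$, put

$$S_t=\{i\in S:U_i\le t\},\qquad\mathcal D_{j,t}=\sigma(T_j,Y_{T_j},S_t,Y^+_{S_t}).$$

Let $\nu=\nu_{j,t}$ be the law of $\theta$ given $\mathcal D_{j,t}$, and let $I=\{1,\dots,N\}\setminus(T_j\cup S_t)$. Note that $\pi$ is not among the variables generating $\mathcal D_{j,t}$.

The index variables $(\pi,T_1,\dots,T_n,S_t)$ are independent of $\theta$. Given them and $\theta$, the outputs recorded in $\mathcal D_{j,t}$ have density $\prod_{i\in T_j}p_{\theta,i}\prod_{i\in S_t}p^+_{\theta,i}$. This involves the index variables only through $(T_j,S_t)$. We conclude:

(a) the law of $\theta$ given $\mathcal D_{j,t}$ and all index variables is still $\nu$;

(b) given $\mathcal D_{j,t}$, the set $S\setminus S_t$ is uniform among the subsets of $I$ of size $k-|S_t|$;

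(c) given $\mathcal D_{j,t}$ and $\pi$, the element of $T_{j+1}\setminus T_j$ is uniform on $I\setminus S$, a set of size $n-j$.

Let $F(j,t)=\mathbb E\operatorname{Var}_\nu G_\pi$. By (a), $F(j,t)\le F(j,0)=V(j)$. The vector $Y_S$ can be recovered from $\pi$, $\mathcal D_{j,7/8}$ and the independent noise $Y_S^-$. Therefore

$$F(j,7/8)\le\mathbb E\operatorname{Var}(G\mid\mathcal A_j,Y_S).\tag{2.7}$$

For fixed $\pi$ and $T_j$ and a set $B\subset S$, let $v(B)$ be the expected variance of $G_\pi(\theta)$ given $(Y_{T_j},Y_B^+)$. Then

$$F(j,t)=\mathbb E\sum_{B\subset S}t^{|B|}(1-t)^{k-|B|}v(B).$$

Differentiating this polynomial gives

$$-\frac{\partial F}{\partial t}=\frac1{1-t}\,\mathbb E\sum_{i\in S\setminus S_t}\big[v(S_t)-v(S_t\cup\{i\})\big]=\frac1{1-t}\,\mathbb E\sum_{i\in S\setminus S_t}\Gamma_i^+(G_\pi,\nu).$$

Together with (2.5)–(2.7), this yields

$$V(j)^2\le24\int_0^{7/8}\mathbb E\sum_{i\in S\setminus S_t}\Gamma_i(G_\pi,\nu_{j,t})\,dt.\tag{2.8}$$

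*Step 3. Comparison with one more training point.* Let $j\le n/2$. Given $\mathcal D_{j,t}$, the operators $A_i(\nu)$, $i\in I$, are fixed. By (b), Lemma 2.2 applies conditionally to $B=S\setminus S_t$. It provides a variable $\xi\ge0$ with $\mathbb E(\xi-3r\varepsilon^2)_+\le\varepsilon^2/k$ and

$$\sum_{i\in S\setminus S_t}A_i\preceq\frac\gamma{|I|}\sum_{i\in I}A_i+\xi\,\mathrm{Id}.$$

We have $|I|\ge n-j\ge2\gamma$. The terms on the right with $i\in S\setminus S_t$ can therefore be absorbed on the left, which gives

$$\sum_{i\in S\setminus S_t}A_i\preceq\frac{2\gamma}{n-j}\sum_{i\in I\setminus S}A_i+2\xi\,\mathrm{Id}.$$

This is an inequality between operators. We may thus apply it to the centered coordinates of $G_\pi$, however these depend on $S$. By Lemma 2.1,

$$\sum_{i\in S\setminus S_t}\Gamma_i(G_\pi,\nu)\le\frac{2\gamma}{n-j}\sum_{i\in I\setminus S}\Gamma_i(G_\pi,\nu)+2\xi\operatorname{Var}_\nu G_\pi .$$

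By (a) and (c), the first term on the right has expectation $2\gamma[F(j,t)-F(j+1,t)]$. For the second term, (2.4) gives

$$\mathbb E[\xi\operatorname{Var}_\nu G_\pi]\le3r\varepsilon^2F(j,t)+2k\varepsilon^2\,\mathbb E(\xi-3r\varepsilon^2)_+\le3r\varepsilon^2V(j)+2\varepsilon^4 .$$

Inserting these bounds into (2.8), we get

$$V(j)^2\le48\gamma\int_0^{7/8}[F(j,t)-F(j+1,t)]\,dt+144r\varepsilon^2V(j)+96\varepsilon^4.\tag{2.9}$$

*Step 4. Iteration.* Let $a\ge1$ be an integer with $2a\le n/2$, and put $\delta_a=\gamma/a+r\varepsilon^2$. Average (2.9) over $a\le j<2a$. The differences telescope and $F(a,t)\le V(a)$, so

$$V(2a)^2\le144\big(\delta_aV(a)+\delta_a^2\big).$$

Since $\delta_a\le2\delta_{2a}$, the ratios $\rho_a=V(a)/\delta_a$ satisfy $\rho_{2a}^2\le576(\rho_a+1)$. Also $\rho_1\le1$. By induction, $\rho_a\le577$ for every power of two $a\le n/2$. The largest of these exceeds $n/4$, and hence

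$$V(n)\le577\,(4\gamma/n+r\varepsilon^2).\qquad\square$$

PROOF OF THEOREM 1.1. First fix a design $z=(z_1,\dots,z_N)\in(\mathbb R^d)^N$. Put $l_i=l(z_i,\cdot)$, $u_i=u(z_i,\cdot)$ and $h_\pi=h(z_\pi,\cdot)$. Let $\Theta(z)$ be the set of all tuples $p=(p_1,\dots,p_N)$ of densities with $l_i\le p_i\le u_i$.

A *rule* is a family $g=(g_\pi)$ of Borel functions of $(y_i)_{i\notin\pi}$ with values in the unit ball. Its risk $R_z(g,p)$ is the average over $\pi$ of $\mathbb E_p|g_\pi-G_\pi(p)|^2$. The measures $u_i\lambda$ are finite, so the rules form a convex, weakly compact subset of the Hilbert space

$$\bigoplus_\pi L^2\Big(\bigotimes_{i\notin\pi}u_i\lambda;\ \mathbb R^q\Big).$$

The risk is convex in $g$. Because $p_i\le u_i$, it is also norm continuous in $g$, uniformly in $p$. In particular, it is weakly lower semicontinuous.

Let $\Theta\subset\Theta(z)$ be finite. The vectors in $\mathbb R^\Theta$ that dominate the risk vector of some rule form a closed convex set. Suppose that the constant vector $C_0\psi$ lay outside this set. A separating hyperplane would then give a prior on $\Theta$ with Bayes risk above $C_0\psi$, contrary to Lemma 2.3. So the weakly closed sets $\{g:R_z(g,p)\le C_0\psi\}$ have the finite intersection property. Consequently some rule has risk at most $C_0\psi$ on all of $\Theta(z)$.

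We next choose such a rule measurably in $z$. Call a function *elementary* if it takes finitely many values, with rational coordinates, on sets from the algebra generated by rational boxes. The elementary rules $g^1,g^2,\dots$ are norm dense for every $z$. Let $a(z)$ be the first index with

$$\sup_{p\in\Theta(z)}R_z(g^{a(z)},p)\le2C_0\psi .$$

To see that $a(z)$ is Borel, we reduce the supremum to a countable one. For an elementary $w:\mathbb R^s\to[0,1]$, put

$$p^w(x,y)=l(x,y)+\min\{1,(w(y)+c)_+\}\,[u(x,y)-l(x,y)],$$

where $c=c(x,w)$ is the smallest number in $[-1,1]$ that makes $p^w(x,\cdot)$ a density. The function $p^w$ is Borel.

Any density in the bracket at $x$ can be approximated within $\eta$ in $L^1(\lambda)$ by $l+w(u-l)$ with $w$ elementary. The shift by $c$ is monotone and changes the mass by at most $\eta$. It therefore moves this function by at most $\eta$ in $L^1(\lambda)$. Thus the $p^w(x,\cdot)$ are dense for every $x$. Since $R_z(g,p)$ is $L^1$-continuous in $p$, the supremum may be restricted to tuples $(p^{w_i}(z_i,\cdot))_{i\le N}$. It is therefore Borel in $z$.

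Finally, arrange the $n$ training pairs and the $k$ new pairs in a uniformly random order. Let $z$ be the resulting list of inputs, and let $\pi$ list the positions of the new pairs. The rearranged pairs are i.i.d. and independent of $\pi$, which is uniform. Given $z$, the outputs are independent with densities $p_i=p(z_i,\cdot)$, and $m(\mathbf X)=G_\pi(p)$.

The rule $g^{a(z)}_\pi$ uses only $\mathbf X$, the training sample and the random order. Its risk is at most $2C_0\psi$. Averaging it over all orders gives a nonrandomized estimator, whose risk is no larger by Jensen's inequality. □

We turn to the lower bounds, which use priors of Assouad type. Let $\kappa(b,\alpha)$ be the expected sign of a sum of $b$ independent $\pm1$ variables with mean $\alpha>0$, where $\operatorname{sign}0=0$. Then

$$\kappa(b,\alpha)\ge\alpha\sqrt b/2\quad\text{if }b\alpha^2\le1/4.\tag{2.10}$$

Indeed, let $Z$ be a sum of $b$ fair signs. From $\mathbb EZ^4\le3b^2$ and Hölder's inequality, $\mathbb E|Z|\ge\sqrt{b/3}$. A change of measure then gives

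$$\kappa(b,\alpha)=(1-\alpha^2)^{b/2}\,\mathbb E\sinh(|Z|\operatorname{artanh}\alpha)\ge(1-b\alpha^2)^{1/2}\alpha\sqrt{b/3}.$$

Let $D_1,\dots,D_M\subset[0,1]^d$ be cubes with disjoint interiors, side $a$, volume $v=a^d$ and centers $z_j$. The function

$$\varphi_j(x)=\min\{1,(2-4\|x-z_j\|/a)_+\}$$

vanishes outside the interior of $D_j$. It equals 1 on a cube $B_j$ of volume $w=2^{-d}v$. In the binary model consider

$$f_\sigma=f_0+\alpha\sum_{j=1}^M\sigma_j\varphi_j,$$

where the $\sigma_j$ are independent fair signs and $f_0$ is a fixed regression function vanishing on the $D_j$. Let $E_b$ be the event that some $B_j$ contains at least $b$ of the new inputs.

LEMMA 2.4. *Assume $1\le b\le k$, $b\alpha^2\le1/4$ and $nv\alpha^2\le1/4$. There is a real kernel, not depending on $f_0$ or $\sigma$, for which every estimator has average risk at least $b\alpha^2\,\mathbb P(E_b)/8$. Moreover, $\mathbb P(E_b)\ge1/2$ if*

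$$M\Big(\frac{kw}{4b}\Big)^b\ge1.\tag{2.11}$$

PROOF. On $E_b$, take the first $B_j$ that contains at least $b$ new inputs. Let $h$ be the sign of the sum of the outputs belonging to the first $b$ of them. Off $E_b$, put $h=0$. Then $m(\mathbf X)=\sigma_j\kappa(b,\alpha)$ on $E_b$.

Condition on $\mathbf X$ and on all signs except $\sigma_j$. The two possible densities $p_+,p_-$ of the training sample satisfy

$$\int\sqrt{p_+p_-}\ge(1-v\alpha^2)^n\ge3/4 .$$

By Cauchy–Schwarz, the least mean squared error for estimating $\sigma_j$ is

$$\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac12.\tag{2.12}$$

The first assertion now follows from (2.10).

If $kw\ge2b$, Chebyshev's inequality shows that $B_1$ contains fewer than $b$ new inputs with probability at most $kw/(1+kw/2)^2\le1/2$.

If $kw<2b$, form $b$ disjoint groups of $\lfloor k/b\rfloor$ new inputs. All groups meet a given $B_j$ with probability at least

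$$(1-e^{-kw/(2b)})^b\ge(kw/4b)^b .$$

By (2.11), the number $Q$ of cubes $B_j$ containing at least $b$ new inputs has $\mathbb EQ\ge1$. Given the count in one cube, the count in another is binomial and stochastically decreasing in the first count. So the events counted by $Q$ are pairwise nonpositively correlated, and $\operatorname{Var}Q\le\mathbb EQ$. Hence $\mathbb P(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2\ge1/2$. □

LEMMA 2.5. *Let $0<\varepsilon\le1$ and $J=\lceil(n\varepsilon^2)^{1/d}\rceil$. Tile $[0,1]^d$ by $M=J^d$ equal cubes, and take $f_0=0$ and $\alpha=\varepsilon/4$. There is an integer $b$ satisfying the three assumptions of Lemma 2.4 such that*

$$\mathbb P(E_b)\ge2^{-d},\qquad b\varepsilon^2\ge c_d\,\psi(n,k,\varepsilon),$$

*where $c_d>0$ depends only on $d$. All the laws given by $f_\sigma$ belong to $\mathcal B(\varepsilon)$. They belong to $\mathcal F(\omega)$ if $\varepsilon\le\omega(1/J)$.*

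PROOF. Put $L=\psi/\varepsilon^2$, so that $1\le L\le\min\{k,\varepsilon^{-2}\}$. For every $b\in\mathbb N$,

$$L\le4^dw\,k^{1+1/b}+b.\tag{2.13}$$

If $n\varepsilon^2\ge1$, this follows from $M\le2^dn\varepsilon^2$ and $w=2^{-d}/M$. Otherwise $M=1$, and it follows from $L\le k$.

Let $K=1+2^{3d+4}$ and $b=\max\{1,\lfloor L/K\rfloor\}$. Then $L/(2K)\le b\le L$. This gives $b\le k$, $b\alpha^2\le1/4$ and the lower bound on $b\varepsilon^2$. Also $nv\alpha^2\le1/16$.

If $b=1$, then $\mathbb P(E_b)\ge Mw=2^{-d}$. Otherwise $L\ge Kb$, and (2.13) gives

$$\frac{kw}{4b}\ge2^{d+2}k^{-1/b}.$$

Condition (2.11) is obvious when $kw\ge4b$. When $kw<4b$ we have $M>2^{-d}k/(4b)$, so the left side of (2.11) is at least $2^{-d}2^{(d+2)b}/(4b)\ge1$. Thus $\mathbb P(E_b)\ge1/2$.

Finally, $|f_\sigma|\le\varepsilon/4$ and $|f_\sigma(x)-f_\sigma(x')|\le\varepsilon\min\{1,J\|x-x'\|\}$. Concavity and monotonicity give $\omega(t)\ge\omega(1/J)\min\{1,Jt\}$, which proves the last assertions. □

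PROOF OF THEOREM 1.2. Part (i) follows from Lemmas 2.4 and 2.5.

For (ii), let $\alpha=\varepsilon/2$, $b=\min\{k,\lfloor\varepsilon^{-2}\rfloor\}$ and $\kappa=\kappa(b,\alpha)$. Divide $[0,1]^d$ into at least $2nk$ cells of equal volume. Let $\sigma(x)$ be constant on each cell, with independent fair signs as values. Take

$$f=\alpha\sigma,\qquad h_\sigma(\mathbf x,\mathbf y)=\operatorname{sign}\sum_{i\le b}\sigma(x_i)y_i .$$

Then $m\equiv\kappa$. Let $\Delta$ be the integral (1.1) at $\mathbf x=\mathbf X$, with kernel $h_\sigma$, restricted to the set $\{\mathbf x'=\mathbf X\}$.

With probability at least $1/2$, no cell contains both a training input and a new input. Condition on inputs with this property and on the training outputs. The signs of the cells of the new inputs are still independent and fair. Reversing them turns $\Delta$ into $-\Delta$. Hence $\mathbb E(\Delta-\kappa)^2\ge\kappa^2/2$.

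Now multiply $h_\sigma$ by a function $\zeta(\mathbf x)$ that takes independent fair signs on the dyadic cubes of side $2^{-a}$ in $[0,1]^{dk}$. The target becomes $\kappa\zeta(\mathbf X)$. Let $C_a$ be the cube containing $\mathbf X$. By orthogonality, the squared error averaged over $\zeta$ is at least

$$\Big(\int_{\{\mathbf x'\in C_a\}}h_\sigma\,dW_n(\mathbf X;\cdot)-\kappa\Big)^2 .$$

As $a\to\infty$ this tends to $(\Delta-\kappa)^2$. By Fatou's lemma and (2.10), the supremum in (ii) is at least

$$\kappa^2/2\ge b\varepsilon^2/32\ge\min\{1,k\varepsilon^2\}/64.\qquad\square$$

PROOF OF THEOREM 1.3. (i) Choose a countable set of continuous conditional densities whose square roots are uniformly dense among all such square roots. For each member $p'$ and each $j\in\mathbb N$, form the bracket

$$l=(\sqrt{p'}-1/j)_+^2,\qquad u=(\sqrt{p'}+1/j)^2 .$$

Extend it to all $x$ by projecting onto $[0,1]^d$. Its size is $2\sqrt{\lambda(\mathcal Y)}/j$. Enumerate these brackets. Every $P\in\mathcal C$ belongs to brackets in the list of arbitrarily small size.

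Let $Q=\lfloor n/(2k_n)\rfloor$, which tends to infinity, and let $A=\lfloor\sqrt Q\rfloor$. From the first $\lceil n/2\rceil$ observations, compute the estimators $m^{(1)},\dots,m^{(A)}$ of Theorem 1.1 for the first $A$ brackets. The remaining observations contain $Q$ disjoint blocks of length $k_n$, which are independent copies of $(\mathbf X,\mathbf Y)$. Let $m_n$ be the candidate that minimizes the average of $|m^{(a)}(\mathbf X)-h_n(\mathbf X,\mathbf Y)|^2$ over these blocks.

Given the first half of the sample, this loss lies in $[0,4]$. Its mean is the conditional risk of $m^{(a)}$ plus a term that does not depend on $a$. The largest of the $A$ deviations between average and mean has expectation at most $(4A/Q)^{1/2}$. Therefore

$$R(m_n,P)\le\min_{a\le A}R(m^{(a)},P)+4Q^{-1/4}.$$

By (1.2) there is a fixed $r$ with $k_n^{1+1/r}/n\to0$. If $P$ lies in a listed bracket of size $\varepsilon$, it follows that $\limsup R(m_n,P)\le Cr\varepsilon^2$. Now let $\varepsilon\to0$.

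(ii) There is a subsequence along which $\liminf\log k_n/\log n\ge1$. For $j\ge1$, put $b_j=j^2$ and $\alpha_j=1/(2j)$. Divide the cube $[2^{-j},2^{1-j}]^d$ into $M=\lceil n^{1/d}\rceil^d$ equal cubes. Then $nv\alpha_j^2\le1/4$.

For fixed $j$, the left side of (2.11) with $b=b_j$ is at least a positive constant times $n(k_n/n)^{b_j}$. This tends to infinity along the subsequence. Hence we can choose $n_1<n_2<\cdots$ such that (2.11) and $b_j\le k_n$ hold at $n=n_j$. Let $h_{n_j}$ be the corresponding kernel of Lemma 2.4, and put $h_n=0$ for all other $n$.

Let $f$ be the sum over $j$ of the corresponding perturbations, with amplitudes $\alpha_j$ and with all signs independent. At each point at most one perturbation is nonzero, and $\alpha_j\to0$. So the series converges uniformly and $f$ is continuous.

We may assume $|m_n|\le1$, since truncation does not increase the risk. Apply Lemma 2.4 conditionally on the signs of all stages other than $j$. The average risk at $n_j$ is then at least $1/64$. The risks are bounded, so by Fatou's lemma the average of $\limsup_jR(m_{n_j},P)$ is at least $1/64$. Some choice of signs therefore has the asserted property.

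(iii) Repeat the construction with $b_j=1$ and $\alpha_j=1/2$. Condition (2.11) becomes $k_n\ge4\cdot2^{(j+1)d}$, which holds for infinitely many $n$. □

PROOF OF THEOREM 1.4. For $J\in\mathbb N$ and $n\ge2$, put $\delta^2=\omega(1/J)^2+J^d(\log n)/n$. We claim that, for all $r\in\mathbb N$,

$$R^*(n,k,\omega)\le C\big(k^{1+1/r}/n+r\delta^2\big).\tag{2.14}$$

We may assume $\delta\le1$. Let $n'=\lfloor n/2\rfloor$. On each grid cube $D$ of side $1/J$, let $\hat f$ be

$$\frac{J^d}{n'}\sum_{i\le n'}Y_i1_{\{X_i\in D\}},$$

truncated to $[-1/2,1/2]$. Bernstein's inequality and a union bound give $\sup|\hat f-f|\le C_1\delta$ with probability at least $1-1/n$.

Let $l(x,y)$ and $u(x,y)$ be the minimum and the maximum of $(1+ty)/2$ over all $t$ with $|t|\le1/2$ and $|t-\hat f(x)|\le C_1\delta$. Since $l\ge1/4$, this bracket has size $O(\delta)$. Only finitely many brackets can arise. Applying Theorem 1.1 to the remaining observations, conditionally on $\hat f$, proves (2.14). The exceptional event contributes at most $4/n$.

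In the other direction, Lemmas 2.4 and 2.5 give

$$R^*(n,k,\omega)\ge c\,\psi\big(n,k,\sqrt{J^d/n}\big)\quad\text{whenever }J^d/n\le\omega(1/J)^2.\tag{2.15}$$

With $J=1$ this reads $R^*\ge c\min\{1,k/n\}$ for $n\ge\omega(1)^{-2}$. Hence $k_n=o(n)$ is necessary.

Suppose that (1.3) holds and $k=k_n=o(n)$. In (2.14), take $J=\lceil n^{1/(2d)}\rceil$ and $r=\lceil2\log n/\log(n/k)\rceil$. Then $\delta^2=O(1/\log n)$ and $k^{1/r}\le(n/k)^{1/2}$. Consequently,

$$R^*=O\big((k/n)^{1/2}+1/\log(n/k)\big)\to0 .$$

Suppose that (1.3) fails. Then $\Lambda=\omega(1/J)^2\log J\to\infty$ along some sequence of integers $J$. Put

$$n=\lceil J^d/\omega(1/J)^2\rceil,\qquad\varepsilon^2=J^d/n,\qquad k=\lceil n/\Lambda\rceil .$$

We have $k/n\to0$, $\varepsilon^2\log n\ge\Lambda/2$ and $\Lambda\le\log n$. So eventually $k\ge\sqrt n$ and $k\varepsilon^2\ge1$. For $r\ge\varepsilon^{-2}$ we have $r\varepsilon^2\ge1$. For smaller $r$,

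$$k^{1+1/r}/n\ge k^{\varepsilon^2}/\Lambda\ge e^{\Lambda/4}/\Lambda\to\infty .$$

Thus $\psi(n,k,\varepsilon)=1$ eventually, and (2.15) keeps $R^*$ away from zero along this sequence. Pass to a subsequence on which $n$ is strictly increasing, and put $k_n=1$ for all other $n$. This completes (i).

For the upper bound in (ii), use (2.14) with $r=\lceil\log2k\rceil$ and $J=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. For the lower bound, use (2.15) with $J=1$ and with $J=\lfloor n^{1/(2\beta+d)}\rfloor$, noting that $\psi\ge\varepsilon^2$ for $\varepsilon\le1$. □

**3. Discrimination of large batches.** Stute (1994) proposed the problem of predicting a joint attribute of $k$ unobserved outputs from their inputs. One may ask which of $k$ candidates will perform best, in what order they will finish, or whether their total will exceed a given level. In the first two examples the number of possible answers grows with $k$. Since our bounds do not depend on the dimension of the kernel's values, this causes no loss.

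Let $H=H(\mathbf X,\mathbf Y)$ be a Borel function with values in $\{1,\dots,q\}$. We call it an *attribute* of degree $k$. Let $h$ be the $H$th unit vector of $\mathbb R^q$, so that $m$ has coordinates

$$m^j(\mathbf x)=\mathbb P(H=j\mid\mathbf X=\mathbf x).$$

The smallest possible probability of error is $L^*=1-\mathbb E\max_jm^j(\mathbf X)$. For a rule $g_n$ based on the training sample, write $L(g_n)=\mathbb P(g_n(\mathbf X)\ne H)$.

THEOREM 3.1. (i) *For every bracket of size $\varepsilon$ and every attribute of degree $k$, there is a rule with*

$$\sup_{P\in\mathcal P(l,u)}\big[L(g_n)-L^*\big]\le C\sqrt{\psi(n,k,\varepsilon)},$$

*where $C$ is an absolute constant.*

(ii) *For $0<\varepsilon\le1$ there is a two-valued attribute of degree $k$ for which every rule satisfies*

$$\sup_{P\in\mathcal B(\varepsilon)}\big[L(g_n)-L^*\big]\ge c\sqrt{\psi(n,k,\varepsilon)},$$

*where $c>0$ depends only on $d$.*

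(iii) *Under* (1.2), *every sequence of attributes of degree $k_n$ admits rules whose excess error tends to zero for all $P\in\mathcal C$. If* (1.2) *fails, this is false already in the binary model with continuous $f$.*

PROOF. Let $g_n$ and $g_0$ maximize the coordinates of $m_n$ and $m$, respectively. Then

$$m^{g_0}-m^{g_n}\le(m^{g_0}-m_n^{g_0})+(m_n^{g_n}-m^{g_n})\le\sqrt2\,|m_n-m| .$$

Hence $L(g_n)-L^*\le\sqrt{2R(m_n,P)}$. Part (i) and the first half of (iii) follow from Theorems 1.1 and 1.3(i).

For the lower bounds, work in the setting of Lemma 2.4. Let $b'$ be the largest odd integer not exceeding $b$, so that $b'\ge b/2$. On $E_b$, let $H$ be the sign of the sum of the first $b'$ outputs in the selected cube $B_j$. Off $E_b$, put $H=1$.

On $E_b$ the optimal decision is $\sigma_j$, and the other decision increases the conditional error probability by $\kappa(b',\alpha)$. By (2.12), any rule misses $\sigma_j$ with conditional probability at least

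$$\frac12\int\min(p_+,p_-)\ge\frac14\int\frac{2p_+p_-}{p_++p_-}\ge\frac18 .$$

By (2.10), the average excess error is thus at least $\mathbb P(E_b)\,\alpha\sqrt{b/2}\,/16$. Lemma 2.5 now gives (ii).

In the construction for Theorem 1.3(ii), we have $\alpha_j\sqrt{b_j}=1/2$ and $\mathbb P(E_{b_j})\ge1/2$ at every stage. The same application of Fatou's lemma gives the second half of (iii). □

Theorem 1.1 also yields the whole conditional distribution of a discrete statistic, and thereby a conditional counterpart of subsampling. Suppose that $H$ takes values in $\{1,\dots,2^a\}$, and let

$$F(t\mid\mathbf x)=\mathbb P(H\le t\mid\mathbf X=\mathbf x).$$

Use the kernel with coordinates $(a+1)^{-1/2}1_{\{H\in D\}}$, where $D$ runs over the dyadic subintervals of $\{1,\dots,2^a\}$. It has norm 1. Every initial segment is a disjoint union of at most $a+1$ such intervals. Add the corresponding coordinates of $m_n$ and multiply by $(a+1)^{1/2}$ to obtain an estimator $F_n$. By Cauchy–Schwarz,

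$$\sup_{P\in\mathcal P(l,u)}\mathbb E\sup_t\big|F_n(t\mid\mathbf X)-F(t\mid\mathbf X)\big|^2\le C(a+1)^2\,\psi(n,k,\varepsilon).$$

No limit law for $H$ is needed.
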